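# Dense Halpern-Type Orbits for Generalized Mixed Equilibrium Problems without Solutions in a Renormed Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type iteration of Cholamjiak, Suantai, and Cho converges strongly whenever the generalized mixed equilibrium problem has a solution. We show that, without a solution, the iterates can be norm dense in the whole space. The example is a mixed variational inequality in $\ell_2$ with a uniformly convex and uniformly smooth norm arbitrarily close to the usual one. It uses unit resolvent parameters and suitably constructed nonincreasing weights. Its resolvent is a firmly nonexpansive-type mapping with a dense orbit. We also prove that the iterates of an unsolvable problem do tend to infinity in three cases: in finite dimensions, for power weights with bounded resolvent parameters, and in Hilbert spaces for nonincreasing weights with a constant resolvent parameter.

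## 1. Introduction

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed, and convex. We are given a continuous monotone mapping $A:C\to E^*$, a lower semicontinuous convex function $\varphi:C\to\mathbb R$, and a bifunction $f:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The generalized mixed equilibrium problem asks for $\hat x\in C$ with
$$F(\hat x,y):=f(\hat x,y)+\langle y-\hat x,A\hat x\rangle+\varphi(y)-\varphi(\hat x)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{GMEP}(f,A,\varphi)$ for its set of solutions. When $f\equiv0$, it is a mixed variational inequality.

In the line of work of Halpern [1] and of Kohsaka and Takahashi [2], Cholamjiak, Suantai, and Cho [3] studied the iteration $x_1=u\in C$,
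$$\begin{gathered}F(y_n,y)+\frac1{r_n}\langle y-y_n,Jy_n-Jx_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)Jy_n\big).\end{gathered}\tag{1.2}$$
Here $y_n\in C$, $\Pi_C$ is the generalized projection, and $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$ satisfy
$$\text{(a) }\alpha_n\to0,\qquad\text{(b) }\sum_n\alpha_n=\infty,\qquad\text{(c) }\liminf_n r_n>0.$$
They proved that $\{x_n\}$ converges strongly to a solution, provided that one exists [3, Theorem 3.2].

Solvability is often unknown in advance, so one would like to complete their theorem by the implication
$$\mathrm{GMEP}(f,A,\varphi)=\emptyset\quad\Longrightarrow\quad\|x_n\|\to\infty.\tag{1.3}$$
A single bounded subsequence would then force strong convergence of the whole sequence.

There are good reasons to expect (1.3). In a uniformly convex space, every orbit of a fixed point free firmly nonexpansive self-mapping of $C$ tends to infinity (see Bruck and Reich [4] and Reich and Shafrir [5]). In Hilbert spaces, Pazy [6] described the escape of nonexpansive orbits, and Park and Ryu [7] used Halpern's iteration to detect infeasibility.

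The resolvents in (1.2), however, are only of firmly nonexpansive *type*. For this class, Kohsaka and Takahashi [8] proved that a fixed point exists if and only if some orbit is bounded. Recent boundedness criteria in Hadamard spaces can be found in [9]. Such criteria do not exclude bounded subsequences, and we know of no earlier result that decides (1.3), or its analogue for the orbits in [8].

The aim of this paper is to show that both statements fail in the strongest way: the iterates can have every point of the space as a strong cluster point (Theorem 3.3). The space is an almost isometric renorming of $\ell_2$, the mapping $A$ is affine, $r_n=1$, and the weights, which we construct, are nonincreasing. Theorem 3.6 then shows that no such example is possible in finite dimensions, with the Hilbert norm itself, or with power weights.

The slow rotations in the construction are taken from Edelstein's fixed point free isometry with a recurrent orbit [10]. The use of a shift to produce dense orbits goes back to Rolewicz [11]. The additional idea here is to couple a rotation and a shift through the duality mapping, so that a slow return triggers a fast motion.

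## 2. Preliminaries and Lemmas

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle.\tag{2.1}$$
The point $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.1** (see [12, 13]). *For $x\in E$ and $y\in C$, one has $\langle y-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0$ and $\phi(y,\Pi_Cx)\le\phi(y,x)$. If $\phi(v_n,w_n)\to0$ and one of the two sequences is bounded, then $\|v_n-w_n\|\to0$.*

**Lemma 2.2** (see [3, Lemma 2.9]). *For $r>0$ and $x\in E$, there is exactly one $z=T_rx\in C$ such that $rF(z,y)+\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. The fixed points of $T_r$ are the solutions of (1.1), and $T_r$ is of firmly nonexpansive type:*
$$\langle T_rx-T_ry,JT_rx-JT_ry\rangle\le\langle T_rx-T_ry,Jx-Jy\rangle.$$

*Remark 2.3.* The last inequality gives $\phi(T_rx,T_ry)\le2\|T_rx-T_ry\|\,\|Jx-Jy\|$. Hence $T_r$ is locally bounded and, by Lemma 2.1, continuous. If $C=E$, $f\equiv0$, and $\varphi$ is continuous, then $T_1=(J+A+\partial\varphi)^{-1}J$. This mapping is onto, because $\partial\varphi$ has nonempty values.

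The bifunction $F$ also satisfies (A1)–(A4), so Minty's lemma applies to it.

**Lemma 2.4** (see [14]). *If $\hat x\in C$ and $F(z,\hat x)\le0$ for all $z\in C$, then $\hat x$ solves (1.1).*

For the iteration (1.2) and $1\le l\le n$, put
$$\pi_{l,n}=\prod_{k=l}^n(1-\alpha_k),\qquad M_{l,n}=\sum_{k=l}^n\pi_{k,n}r_k,\qquad\bar y_{l,n}=\frac1{M_{l,n}}\sum_{k=l}^n\pi_{k,n}r_ky_k.$$
The next lemma is a form of the classical ergodic argument (compare [15]).

**Lemma 2.5.** *For all $z\in C$,*
$$\phi(z,y_n)+\phi(y_n,x_n)+2r_nF(z,y_n)\le\phi(z,x_n),\tag{2.2}$$
$$\phi(z,x_{n+1})\le\alpha_n\phi(z,u)+(1-\alpha_n)\phi(z,y_n)-\alpha_n(1-\alpha_n)(\|y_n\|-\|u\|)^2,\tag{2.3}$$
$$\begin{aligned}\phi(z,x_{n+1})+2M_{l,n}F(z,\bar y_{l,n})&+\sum_{k=l}^n\pi_{k,n}\alpha_k(\|y_k\|-\|u\|)^2\\&\le\pi_{l,n}\phi(z,x_l)+(1-\pi_{l,n})\phi(z,u).\end{aligned}\tag{2.4}$$
*If, along some sequence of pairs $(l,n)$, the points $x_l$ and $\bar y_{l,n}$ are bounded and $M_{l,n}\to\infty$, then (1.1) has a solution.*

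*Proof.* Inequality (2.2) follows from (1.2), (2.1), and (A2). For (2.3), use Lemma 2.1 and $\|\alpha_nJu+(1-\alpha_n)Jy_n\|\le\alpha_n\|u\|+(1-\alpha_n)\|y_n\|$. Iterating the two inequalities and using the convexity of $F(z,\cdot)$ gives (2.4).

Under the last hypothesis, (2.4) yields $\limsup F(z,\bar y_{l,n})\le0$ for every $z\in C$. By (A4) and Lemma 2.4, a weak cluster point of the averages is a solution. □

We now define the space of the example. Let $H=L^2(\mathbb R)$, regard $\mathbb C$ as a real Euclidean plane, and write $|\cdot|$ for Hilbert norms. Fix $q>3$ and $0<\lambda\le1$, and put $\kappa=q-2>1$. Let $X$ be $\mathbb C\times H$ with the norm whose dual norm is
$$\|(\xi,\eta)\|_*^2=(1-\lambda^2)|\xi|^2+G^2,\qquad G=(\lambda^q|\xi|^q+|\eta|^q)^{1/q}.\tag{2.5}$$
The space $X^*$ is isometric to a subspace of $\mathbb C\oplus_2(\mathbb C\oplus_qH)$. By Day's theorem on sums of uniformly convex spaces [16] and duality, $\ell_2(X)$ is uniformly convex and uniformly smooth. Its duality mapping acts coordinatewise. Moreover,
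$$(1-\lambda^2)^{1/2}|\cdot|\le\|\cdot\|_*\le|\cdot|.\tag{2.6}$$

**Lemma 2.6.** *In $X$, let $(g,h)=J^{-1}(\xi,\eta)$. Then $g=\sigma\xi$ and $h=s\eta$, where*
$$\sigma=1-\lambda^2+\lambda^2(\lambda|\xi|/G)^\kappa,\qquad s=(|\eta|/G)^\kappa\tag{2.7}$$
*(both are taken to be $0$ at the origin). Furthermore,*
$$|\xi-g|\le|h|,\qquad|\eta|\le|h|+|\xi|.\tag{2.8}$$

*Proof.* Differentiating (2.5) gives (2.7). Put $a=\lambda|\xi|/G$ and $c=|\eta|/G$, so that $a^q+c^q=1$. Then $(1-\sigma)|\xi|\le G(1-a^q)=Gc^q\le|h|$ and $(1-s)|\eta|\le G(1-c^q)=Ga^q\le|\xi|$. □

## 3. Main Results

We build the example by adding copies of $X$ one at a time. In each new copy, $\xi$ travels slowly around a large circle through the origin. While $\xi$ is large, the factor $s$ in (2.7) is so small that a weak constant force builds up a large pulse in $\eta$. As $\xi$ returns, a shift carries the pulse into a region of strong friction. The convex function that provides this friction also pulls all the earlier coordinates to a prescribed point.

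On $H$, let $S^t$ be translation to the right by $t$, let $S=S^1$, and let $P$ be multiplication by $\mathbf 1_{(0,\infty)}$. Put $P^\perp=I-P$ and $\psi(h)=|Ph|$. For $\omega,\varepsilon>0$ and $b\in H$, consider sequences with $(g_n,h_n)=J^{-1}(\xi_n,\eta_n)$ and
$$\begin{aligned}\xi_n&=\xi_{n-1}+\varepsilon-i\omega g_n,\\ \eta_n&=\eta_{n-1}+b-(I-S)h_n-\mu_n\theta_n,\qquad\mu_n\ge0,\quad\theta_n\in\partial\psi(h_n).\end{aligned}\tag{3.1}$$
Write $g_n=\sigma_n\xi_n$ and $h_n=s_n\eta_n$ as in (2.7). Then $\theta_n=P\theta_n$, $|\theta_n|\le1$, and $\langle\theta_n,\eta_n\rangle=|P\eta_n|$. The second equation becomes
$$\eta_n=R_n(\eta_{n-1}+b-\mu_n\theta_n),\qquad R_n=(I+s_n(I-S))^{-1}=\sum_{k\ge0}\frac{s_n^k}{(1+s_n)^{k+1}}S^k.\tag{3.2}$$
The operators $R_n$ are commuting contractions, they leave the range of $P$ invariant, and $\|R_n-I\|\le2s_n$.

Take the inner product of the second equation of (3.1) with $\eta_n$. Since $I-S$ is monotone, we get $|\eta_n|^2+\mu_n|P\eta_n|\le(|\eta_{n-1}|+|b|)|\eta_n|$. Together with (3.2) and $|1+i\omega\sigma_n|\ge1$, this yields
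$$|\xi_n|\le|\xi_{n-1}|+\varepsilon,\qquad|\eta_n|\le|\eta_{n-1}|+|b|,\qquad|P^\perp\eta_n|\le|P^\perp\eta_{n-1}|+|b|,\tag{3.3}$$
$$|\eta_n|>2|P^\perp\eta_n|\quad\Longrightarrow\quad|\eta_n|\le|\eta_{n-1}|+|b|-\mu_n/2.\tag{3.4}$$

**Proposition 3.1.** *Let $V\ge6$ and $0<\varepsilon\le\gamma\le1/100$. There exist a positive integer $L$ and numbers $m_0<m_1$ for which the following holds for all sufficiently large even $N$. For $m\in[m_0,m_1]$, put*
$$\omega=\frac{2\pi}N,\qquad w=L^{2/3},\qquad e=w^{-1/2}\mathbf 1_{(-m,\,w-m)},\qquad b=\frac LNe.$$
*Suppose that (3.1) holds for $1\le n\le N$, that $|\xi_0|,|\eta_0|\le\gamma$, that $\mu_n\le V+1$, and that $\mu_n\ge V$ whenever $|Ph_n|>1$. Then*

(i) *$|\xi_N|\le12\gamma$;*

(ii) *if $|\eta_N|\le2$, then $|P^\perp\eta_N|\le3\gamma$;*

(iii) *$|\eta_N|<2$ if $m=m_0$, and $|\eta_N|>2$ if $m=m_1$.*

*Proof.* The constants $C_0,C_1\ge1$ below depend only on $\varepsilon,\lambda,q$. We choose $L$ large first and $N$ large afterwards. All estimates are uniform in $m$ and in the sequence.

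*Step 1: the rotation.* By (3.3), $|h_n|\le|\eta_n|\le L+1\le2L$. With $\rho=(1+i\omega)^{-1}$, the first equation of (3.1) reads
$$\xi_n=\rho\big(\xi_{n-1}+\varepsilon+i\omega(\xi_n-g_n)\big).$$
We have $\sum_{k=1}^n\rho^k=(1-\rho^n)/(i\omega)$ and $|\rho^n-\exp(-in\omega)|\le\frac32n\omega^2\le3\pi\omega$. Therefore (2.8) gives
$$\left|\,|\xi_n|-\frac{\varepsilon N}{\pi}\sin\frac{\pi n}N\right|\le11\gamma+\omega\sum_{k=1}^N|h_k|.\tag{3.5}$$

Put $d_n=\min\{n,N-n\}$. The right side of (3.5) is at most $14L$, so $|\xi_n|\ge\varepsilon d_n/2-14L$. If $\varepsilon d_n\ge56L$, then (2.7) yields $s_n\le(8L/(\lambda\varepsilon d_n))^\kappa$. In all cases $s_n\le1$. Since $\kappa>1$, summation gives
$$\sum_{k:\,d_k\ge D}s_k\le C_0L\Big(\frac L{L+D}\Big)^{\kappa-1},\quad\forall D\ge0.\tag{3.6}$$
In particular, $\omega\sum_k|h_k|\le4\pi C_0L^2/N\le\gamma$ for large $N$. Returning to (3.5), we find
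$$|\xi_n|\le\varepsilon d_n+12\gamma,\tag{3.7}$$
which proves (i). We take $m_0=4^{-\kappa}L/2$ and $m_1=C_0L$, with $L$ so large that $w\le m_0/2$.

*Step 2: the pulse without friction.* Using the same operators $R_n$, define $\eta^\circ_0=\eta_0$ and $\eta_n^\circ=R_n(\eta^\circ_{n-1}+b)$. Put
$$U_n=\prod_{N/2<k\le n}R_k,\qquad\tau_n=\sum_{N/2<k\le n}s_k\le C_0L,$$
with $U_n=I$ and $\tau_n=0$ for $n\le N/2$. For $k\le n$, the products $R_n\cdots R_k$ and $U_n$ differ only in factors $R_l$ with $d_l\ge d_k$. Hence, by (3.6), for large $N$,
$$\Big|\eta_n^\circ-\frac{nL}NU_ne\Big|\le\gamma+\frac{2C_0L^2}N\sum_{k=1}^N\Big(\frac L{L+d_k}\Big)^{\kappa-1}\le2\gamma.\tag{3.8}$$

By (3.2), $U_n=\mathbb E\,S^{Z_n}$, where $Z_n$ is a sum of independent geometric random variables with means $s_k$ and second moments $s_k+2s_k^2\le3s_k$. Thus $\mathbb EZ_n=\tau_n$ and $\mathbb E|Z_n-\tau_n|\le(3C_0L)^{1/2}=o(w)$ as $L\to\infty$. Since $|S^te-S^{t'}e|^2\le2|t-t'|/w$, we obtain, for large $L$,
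$$\Big|\eta_n^\circ-\frac{nL}NS^{\tau_n}e\Big|\le\frac L{100}.\tag{3.9}$$

The inequality $\exp(-a)\le1-a+a^2/2$ for $a\ge0$ gives $\mathbb E\exp(-tZ_n)\le\exp(-t\tau_n+\frac32t^2C_0L)$ for $t\ge0$. By Markov's inequality,
$$\mathbb P(Z_n\le\tau_n-w)\le\exp\big(-w^2/(6C_0L)\big)\le\gamma/L$$
for large $L$. As $P^\perp S^te=0$ for $t\ge m$, (3.8) shows that
$$\tau_n\ge m+w\quad\Longrightarrow\quad|P^\perp\eta_n^\circ|\le3\gamma.\tag{3.10}$$

*Step 3: the effect of friction.* The difference $\Delta_n=\eta_n-\eta_n^\circ$ satisfies $\Delta_0=0$ and $\Delta_n=R_n(\Delta_{n-1}-\mu_n\theta_n)$. Hence $P^\perp\Delta_n=0$, so (3.10) also holds for $\eta_n$. Moreover, $|\Delta_n|^2+\mu_n\langle\theta_n,\Delta_n\rangle\le|\Delta_{n-1}||\Delta_n|$ and
$$\langle\theta_n,\Delta_n\rangle\ge|P\eta_n|-|P\eta_n^\circ|\ge|\Delta_n|-2|P\eta^\circ_n|.$$
We thus have the two bounds
$$|\Delta_n|\le\max\{|\Delta_{n-1}|,\,2|P\eta_n^\circ|\},\qquad|\Delta_n|\le|\Delta_{n-1}|+V+1.\tag{3.11}$$

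*Step 4: the pulse enters the friction region before it is destroyed.* We claim that
$$N/2\le n\le N,\quad\tau_n<m+w\quad\Longrightarrow\quad|\eta_n|\ge L/3.\tag{3.12}$$
Let $n_1$ be the first index with $\tau_{n_1}>m-w$, and let $n_1=N+1$ if there is none. For $n<n_1$ we have $PS^{\tau_n}e=0$, so (3.9) and (3.11) give $|\Delta_n|\le L/50$.

Put $\ell=\lfloor L/(10(V+1))\rfloor$. By (3.9) and the second bound in (3.11),
$$|\eta_n|\ge\frac L2-\frac L{100}-\frac L{50}-\frac L{10}\ge\frac L3\qquad\text{for }N/2\le n\le N,\ n<n_1+\ell.$$
This proves (3.12) if $n_1+\ell>N$.

Otherwise, $\tau_{n_1}>m_0/2$, and (3.6) with $D=N-n_1$ implies $N-n_1\le C_1L$. By (3.7), $|\xi_n|\le(C_1+1)L$ for $n\ge n_1$. Hence (2.7) gives $s_n\ge(3C_1+4)^{-\kappa}$ for $n_1\le n<n_1+\ell$. Since $w=o(L)$, for large $L$ we get
$$\tau_{n_1+\ell}\ge m-w+(\ell-1)(3C_1+4)^{-\kappa}\ge m+w.$$
So no index $n\ge n_1+\ell$ satisfies the hypothesis of (3.12), and the claim follows.

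Assertion (ii) follows from (3.12) and (3.10). If $m=m_1$, then $\tau_N\le m$, so $|\eta_N|\ge L/3>2$.

*Step 5: the case $m=m_0$.* Suppose that $\tau_{N-L}<m_0+w$. For $N-2L<n\le N-L$, (3.12) and (3.7) give $|\eta_n|\ge L/3$ and $|\xi_n|\le L$, so $s_n\ge4^{-\kappa}$. Then $\tau_{N-L}\ge2m_0$, a contradiction. Consequently, $|P^\perp\eta_n|\le3\gamma$ for $N-L\le n\le N$.

Let $N-L<n\le N$. If $|Ph_n|>1$, then (3.4) gives $|\eta_n|\le|\eta_{n-1}|-2$. This cannot happen at all $L$ of these indices, since $|\eta_{N-L}|\le L+1$. At the last index $n'$ with $|Ph_{n'}|\le1$, (2.8) and (3.7) give
$$|\eta_{n'}|\le1+15\gamma+\varepsilon(N-n').$$
Each later step decreases the norm by at least $2$. Hence $|\eta_N|\le1+15\gamma<2$. □

Let $E_k\subset\ell_2(X)$ be the sum of the first $k$ copies of $X$, with $E_0=\{0\}$. A *system* on $E_k$ is a pair $(A,\varphi)$, where $A:E_k\to E_k^*$ is continuous, affine, and monotone, and $\varphi$ is Lipschitz and convex. Its *orbit* for weights $\{\alpha_n\}\subset[0,1)$ is
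$$x_1=0,\qquad y_n=Tx_n,\qquad x_{n+1}=(1-\alpha_n)y_n,\qquad T=(J+A+\partial\varphi)^{-1}J.$$
This is (1.2) with $C=E_k$, $f\equiv0$, $u=0$, and $r_n=1$.

**Proposition 3.2.** *Let $(A,\varphi)$ be a system on $E_k$. Let $z\in E_k$, $0<\delta\le1/4$, and $n_0\ge1$, and let $\{\alpha_n^0\}$ be weights that vanish for $n\ge n_0$. There is a system on $E_{k+1}=E_k\oplus_2X$ of the form*
$$\begin{aligned}\tilde A(v,g,h)&=\big(Av,\ i\omega g-\varepsilon,\ (I-S)h-b\big),\\ \tilde\varphi(v,g,h)&=\varphi(v)+\delta|Ph|+V\Big(|Ph|+\frac{\|v-\zeta\|}K-1\Big)_+,\end{aligned}\tag{3.13}$$
*with $0<\omega,\varepsilon,|b|\le\delta$, $V>0$, $\zeta\in E_k$, and $K\ge(1+\|\zeta\|)/\delta$, whose orbits satisfy:*

(1) *for any weights and all $n\le n_0$, $\|\tilde x_n-x_n\|\le\delta$ and $\|\tilde y_n-y_n\|\le\delta$;*

(2) *for the weights $\{\alpha_n^0\}$, $\|\tilde x_n-z\|<\delta$ for some $n>n_0$.*

*Proof.* Put $B=A+\partial\varphi$ and $j=\lceil8/\delta\rceil$. By Remark 2.3, there is $\zeta\in E_k$ with $T^j\zeta=z$. Choose $\zeta^*\in B\zeta$ and put $\Theta=2\|\zeta\|+\|\zeta^*\|$. Take
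$$K\ge\max\{(1+\|\zeta\|)/\delta,\ 2(n_0+j+1)\Theta\}$$
so large that
$$v_0=\zeta,\quad Jv_{l-1}-Jv_l\in Bv_l+p_l,\quad\|p_l\|\le\frac{13}K\ \ (1\le l\le j)\quad\Longrightarrow\quad\|v_j-z\|<\frac\delta2.\tag{3.14}$$
This is possible because $J$ and $(J+B)^{-1}$ are continuous.

Put $V=2K^2$, $\gamma=\delta/100$, and $\varepsilon=\gamma/(n_0+j)$. Take $L,m_0,m_1,N$ from Proposition 3.1, with $N$ so large that $\omega\le\delta$ and $|b|\le\varepsilon$. The number $m\in[m_0,m_1]$ will be chosen below.

A step of the new resolvent from $(v^-,g^-,h^-)$ to $(v,g,h)$ consists of a step of (3.1), with $\mu=\delta+tV$, together with
$$Jv^--Jv\in Bv+2Kt\,\partial\|\cdot-\zeta\|(v).\tag{3.15}$$
Here $t\in[0,1]$. Also $t=0$ when $|Ph|+\|v-\zeta\|/K<1$, and $t=1$ when this quantity exceeds $1$.

By monotonicity, $\langle v-\zeta,Jv\rangle\le\langle v-\zeta,Jv^--\zeta^*\rangle$. Thus $\|v\|(\|v\|-\|\zeta\|)\le(\|v\|+\|\zeta\|)(\|v^-\|+\|\zeta^*\|)$, which implies
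$$\|v\|\le\|v^-\|+\Theta.\tag{3.16}$$

Next, suppose that $\|v^-\|\le K+\|\zeta\|$. Then $\|Jv^--J\zeta-\zeta^*\|\le2K$, so for $t=1$ the unique solution of (3.15) is $v=\zeta$. Since $\|v-\zeta\|>K$ would force $t=1$, we must have $\|v-\zeta\|\le K$. By induction, the bound $K+\|\zeta\|$ holds along every orbit, and at every step
$$|Ph|>1\quad\Longrightarrow\quad v=\zeta.\tag{3.17}$$

During the first $n_0$ steps, (3.3) and (3.16) give $|\xi|,|\eta|\le\gamma$ and $\|v-\zeta\|\le K/2$. Hence $t=0$, and the $E_k$-coordinate follows the old orbit. The new coordinate has norm at most $2\gamma$. This proves (1) for every $m$.

Now use the weights $\{\alpha_n^0\}$ and write $\tilde x_{n_0+n}=(v_n,g_n,h_n)$ for $n\ge0$. Proposition 3.1 applies to this sequence. The system depends on $m$ only through the constant term $b$, which is norm continuous in $m$. By Remark 2.3, $\eta_N$ is continuous in $m$. By (iii) and the intermediate value theorem, we can fix $m$ with $|\eta_N|=2$. Then (i), (ii), and (2.8) give $|Ph_N|\ge2-15\gamma>1$. Therefore $v_N=\zeta$ by (3.17).

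For $N<n\le N+j$, (3.3) and (3.16) yield
$$|\xi_n|\le13\gamma,\qquad|\eta_n|\le3,\qquad|P^\perp\eta_n|\le4\gamma,\qquad\|v_n-\zeta\|\le K/2.$$
If $t>0$ at such a step, then $Ph_n\ne0$. In that case $|\theta_n|=1$, and (3.1) gives $\mu_n\le13$. So $2Kt=tV/K\le13/K$ at each of these steps, and (3.14) shows that $\|v_{N+j}-z\|<\delta/2$.

Finally, $\mu_n\ge\delta$ and (3.4) give $|\eta_n|\le\max\{8\gamma,|\eta_{n-1}|-\delta/4\}$ at these steps. Hence $|\eta_{N+j}|\le8\gamma$. The new coordinate of $\tilde x_{n_0+N+j}$ thus has norm at most $21\gamma<\delta/2$, and (2) follows. □

**Theorem 3.3.** *Let $E=\ell_2(X)$, where $X$ is given by (2.5) with $q>3$ and $0<\lambda\le1$. Let $C=E$ and $f\equiv0$. There exist a continuous affine monotone mapping $A:E\to E^*$, a continuous convex function $\varphi:E\to\mathbb R$, and a nonincreasing sequence $\{\alpha_n\}\subset(0,1)$ satisfying* (a) *and* (b) *such that*

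(1) *$\mathrm{GMEP}(f,A,\varphi)=\emptyset$;*

(2) *the sequence $\{x_n\}$ generated by (1.2) with $u=0$ and $r_n=1$ is norm dense in $E$;*

(3) *the orbit $\{T_1^n0\}$ is norm dense in $E$.*

*Proof.* Since $E$ is separable and $\bigcup_kE_k$ is dense, we can choose $z_k\in E_{k-1}$ so that every point of $E$ is a cluster point of both $\{z_{2k}\}$ and $\{z_{2k-1}\}$. Put $\delta_k=2^{-k-1}$. Start with the zero system on $E_0$ and with $n_0=1$.

Suppose that a system on $E_{k-1}$, an integer $n_{k-1}$, and the weights $\alpha_n$ for $n<n_{k-1}$ have been chosen. Apply Proposition 3.2 with $z_k$, $\delta_k$, and $n_{k-1}$. For odd $k$, use the zero weights. For even $k$, use the weights already chosen, followed by zeros. We obtain a system $(A_k,\varphi_k)$ on $E_k$ and an index $l_k>n_{k-1}$ at which its orbit is at distance less than $\delta_k$ from $z_k$.

Choose $\beta_k\in(0,\delta_k)$ smaller than all earlier weights. For even $k$, take it so small that the last inequality remains true when the trailing zeros are replaced by $\beta_k$; this is possible by continuity. Choose $n_k>l_k+1/\beta_k$ and set $\alpha_n=\beta_k$ for $n_{k-1}\le n<n_k$. The resulting sequence is nonincreasing and satisfies (a) and (b).

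Let $A$ act on the $k$th copy of $X$ by the formula added at stage $k$. Its linear part is monotone and has norm at most $2$, and its constant term belongs to $E^*$.

Regard $\varphi_k$ as a function on $E$ that depends on the first $k$ coordinates, and fix $x\in E$. On the ball of radius $1/4$ about $x$, the expression whose positive part is taken in (3.13) at stage $k$ is at most
$$\|x(k)\|+\tfrac14+\delta_k(\|x\|+1)-1,$$
where $x(k)$ is the $k$th coordinate of $x$. This is negative for large $k$. Since $\sum_k\delta_k<\infty$, the functions $\varphi_k$ converge locally uniformly to a continuous convex function $\varphi$.

Use either the zero weights or the weights $\{\alpha_n\}$, and let $x_n^{(k)},y_n^{(k)}$ denote the orbit of the $k$th system. By Proposition 3.2(1), for each $n$ these points converge strongly as $k\to\infty$, say to $x_n,y_n$. For $y\in E_k$,
$$\big\langle y-y_n^{(k)},Ay_n^{(k)}+Jy_n^{(k)}-Jx_n^{(k)}\big\rangle+\varphi_k(y)-\varphi_k(y_n^{(k)})\ge0.$$
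Letting $k\to\infty$ and using the density of $\bigcup_kE_k$, we obtain $y_n=T_1x_n$. Also $x_1=0$ and $x_{n+1}=(1-\alpha_n)y_n$.

By Proposition 3.2(1) again,
$$\|x_{l_k}-z_k\|\le\sum_{l\ge k}\delta_l=2\delta_k.$$
This holds for even $k$ with the weights $\{\alpha_n\}$, and for odd $k$ with the zero weights. Assertions (2) and (3) follow. If a solution existed, $\{x_n\}$ would converge by [3, Theorem 3.2], contrary to (2). This proves (1). □

**Corollary 3.4.** *For every $\varepsilon>0$, the space $\ell_2$ has a $(1+\varepsilon)$-equivalent uniformly convex and uniformly smooth norm with the following property. Some continuous, fixed point free self-mapping of firmly nonexpansive type has dense orbits for a dense $G_\delta$ set of starting points.*

*Proof.* Take $\lambda$ small in (2.6) and use $T_1$. Since $T_1$ is continuous and $E$ is separable, the points with dense orbits form a $G_\delta$ set. This set contains every $T_1^n0$. □

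**Corollary 3.5.** *For $1<p<3/2$, implication (1.3) fails in $L^2(0,1;L^p(0,1))$ for some problem on a closed subspace $C$ and some parameters satisfying* (a)–(c).

*Proof.* Take $\lambda=1$ and $q=p/(p-1)$, so that $X=\mathbb C\oplus_pH$. Separable Hilbert spaces embed isometrically in $L^p$ by means of Gaussian variables. Hence $\ell_2(X)$ is isometric to a closed subspace $C$ of the given space.

Use the data of Theorem 3.3, writing the affine term as the bifunction $f(x,y)=\langle y-x,Ax\rangle$. For $x\in C$, the restriction of $Jx$ to $C$ is the value of the duality mapping of $C$. Since $u=0$, the iterates are unchanged. □

We turn to conditions under which (1.3) is true. Case (3) below combines ideas from [6, 17] and is close to the analysis in [7]. We include it for comparison with Theorem 3.3.

**Theorem 3.6.** *Under the assumptions of Section 1, including* (a)–(c), *suppose that $\mathrm{GMEP}(f,A,\varphi)=\emptyset$. Then $\|\bar y_{1,n}\|\to\infty$. Moreover, $\|x_n\|\to\infty$ in each of the following cases:*

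(1) *$E$ is finite-dimensional;*

(2) *the numbers $Q_n=M_{1,n}^{-2}\sum_{k=1}^n\pi_{k,n}r_k^2/\alpha_k$ are bounded;*

(3) *$E$ is a Hilbert space, $\{\alpha_n\}$ is nonincreasing, and $\{r_n\}$ is constant.*

*Proof.* Conditions (a) and (c) imply $M_{1,n}\to\infty$, so the first assertion follows from Lemma 2.5. Assume now that $x_{n+1}$ is bounded for $n$ in an infinite set $\mathcal N$. We derive a contradiction in each case.

*Case 1.* Put
$$a_n=(Jx_n-Jy_n)/r_n,\qquad\nu_n=\alpha_nJu+(1-\alpha_n)Jy_n-Jx_{n+1}.$$
Let $D$ be the closed convex cone generated by all $-a_n$ and $-\nu_n$. Take $e$ in the relative interior of its dual cone. Then $\langle e,\cdot\rangle\ge0$ on $D$, with equality only on $D\cap(-D)$.

Put $\chi(x)=\langle e,Jx-Ju\rangle$ and $\varrho(x)=\phi(u,x)^{1/2}$. By induction, $Jx_n-Ju$ and $Jy_n-Ju$ belong to $D$, and
$$0\le\chi(x_n)\le\chi(y_n),\qquad(1-\alpha_n)\chi(y_n)\le\chi(x_{n+1}).\tag{3.18}$$

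We claim that there is $c\ge2\|u\|$ such that $\varrho(y_n)\le c(1+\chi(y_n))$ whenever $\varrho(y_n)>\varrho(x_n)$. Otherwise, along a subsequence,
$$\varrho(y_n)>\varrho(x_n),\quad\|y_n\|\to\infty,\quad\frac{\chi(y_n)}{\|y_n\|}\to0,\quad\frac{y_n}{\|y_n\|}\to v,\quad\frac{x_n}{\|y_n\|}\to v',$$
and $r_n$ either is bounded or tends to infinity. Then $Jv\in D$ and $\langle e,Jv\rangle=0$, so $-Jv\in D$.

Along this subsequence, $a_n/\|y_n\|\to0$. This is clear if $r_n\to\infty$. If $r_n$ is bounded, then (2.2) gives $\phi(y_n,x_n)\le-2r_nF(u,y_n)$. As $F(u,\cdot)$ has an affine minorant, $\phi(y_n,x_n)=O(\|y_n\|)$. Hence $v=v'$, and the assertion follows from (c).

By (2.1), $\langle y_n-u,a_n\rangle<0$ along the subsequence. For each fixed $k$, (A2) and Lemma 2.1 give
$$\langle y_n-y_k,a_k\rangle\le\langle y_n-y_k,a_n\rangle\le\langle u-y_k,a_n\rangle,\qquad\langle y_n-x_{k+1},\nu_k\rangle\le0.$$
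Dividing by $\|y_n\|$ and passing to the limit shows that $\langle v,\cdot\rangle\ge0$ on $D$. This contradicts $-Jv\in D$ and proves the claim.

Next, $(\|y\|-\|u\|)^2\ge\varrho(y)^2-4\|u\|\varrho(y)$ for all $y$. Thus (2.3) with $z=u$ implies
$$\varrho(x_{n+1})\le(1-\alpha_n)\varrho(y_n)+2\alpha_n\|u\|.$$
By the claim, (3.18), and induction, $\varrho\le c(1+\chi)$ at every $x_n$ and every $y_n$.

For large $n\in\mathcal N$, let $l$ be the least index with $\pi_{l,n}\ge1/2$. Then $M_{l,n}\to\infty$ by (a) and (c). By (3.18), $\chi(x_k)\le\chi(y_k)\le2\chi(x_{n+1})$ for $l\le k\le n$. Hence $x_l$ and $\bar y_{l,n}$ are bounded, and Lemma 2.5 produces a solution.

*Case 2.* Use (2.4) with $l=1$ and $z=\bar y_{1,n}$. Together with the Cauchy–Schwarz inequality, it gives
$$\begin{aligned}(\|\bar y_{1,n}\|-\|u\|)_+^2&\le Q_n\sum_{k=1}^n\pi_{k,n}\alpha_k(\|y_k\|-\|u\|)^2\\&\le Q_n\big(\|u\|^2+2\|\bar y_{1,n}\|(\|u\|+\|x_{n+1}\|)\big).\end{aligned}$$
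So $\bar y_{1,n}$ is bounded on $\mathcal N$, contrary to the first assertion.

*Case 3.* Here $T=T_{r_1}$ is nonexpansive on $E$, and $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Put $t_1=0$ and $t_{n+1}=(1-\alpha_n)(t_n+1)$. Then $t_{n+1}=\sum_{k\le n}\pi_{k,n}\to\infty$ and
$$u-x_{n+1}=\sum_{k\le n}\pi_{k,n}(x_k-Tx_k).$$
The closure of the range of $I-T$ is convex [6]. Dividing by $t_{n+1}$ and letting $n\to\infty$ in $\mathcal N$, we see that it contains $0$.

Fix $\delta>0$ and $z$ with $\|z-Tz\|\le\delta/2$. By induction, $\|x_n-z\|\le\|u-z\|+\delta t_n/2$. Hence $\|y_n-u\|\le\delta(t_n+1)$ for large $n$, and then
$$\|x_{n+2}-x_{n+1}\|\le(1-\alpha_{n+1})\|x_{n+1}-x_n\|+\delta(\alpha_n-\alpha_{n+1})(t_n+1).$$
The numbers $c_n=t_{n+1}-t_n=1-\alpha_n(t_n+1)$ satisfy
$$c_{n+1}=(1-\alpha_{n+1})c_n+(\alpha_n-\alpha_{n+1})(t_n+1).$$
In particular, $0\le c_n\le1$. Subtracting $\delta$ times this identity from the preceding inequality and using (b), we get $\limsup_n\|x_{n+1}-x_n\|\le\delta$.

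Also $\|x_{n+1}-y_n\|\le\delta\alpha_n(t_n+1)\le\delta$ for large $n$. Since $\delta$ is arbitrary, $x_n-Tx_n\to0$. By the demiclosedness of $I-T$, a weak cluster point of the bounded subsequence is a solution. □

## 4. Examples

The first example verifies condition (2) of Theorem 3.6 for the usual parameters. The second concerns conditions (a) and (c).

*Example 4.1.* Let $0<a\le1$, and suppose that $n^a\alpha_n$ and $r_n$ are bounded above and bounded away from zero. For $n-n^a/2\le k\le n$, the products $\pi_{k,n}$ are bounded away from zero. Hence $M_{1,n}\ge cn^a$ for some $c>0$, and
$$Q_n\le M_{1,n}^{-1}\max_{k\le n}(r_k/\alpha_k)=O(1).$$
Thus (1.3) holds for these parameters in every uniformly convex and uniformly smooth space. They include both choices used in the numerical section of [3].

*Example 4.2.* Let $E=C=\mathbb R$, $f\equiv0$, $A\equiv0$, $\varphi(x)=-x$, and $u=0$. There is no solution, and $x_{n+1}=(1-\alpha_n)(x_n+r_n)$. If $r_n=\alpha_n/(1-\alpha_n)$ and (b) holds, then $x_{n+1}=1-\pi_{1,n}\to1$. The choice $\alpha_n=1/2$ violates only (a), and the choice $\alpha_n=1/(n+1)$ violates only (c). So neither condition can be omitted from Theorem 3.6.

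## 5. Conclusion

Under conditions (a)–(c), the convergence theorem of [3] cannot be extended to the alternative "strong convergence or escape to infinity" in all uniformly convex and uniformly smooth spaces. Likewise, the boundedness of an orbit in the fixed point criterion of [8] cannot be weakened to the boundedness of a subsequence. The alternative does hold in the three cases of Theorem 3.6, and the averages $\bar y_{1,n}$ detect unsolvability in every such space.

*Remark 5.1.* The weights in Theorem 3.3 are constructed together with the problem, and the restriction $q>3$ is used in (3.6). We have not decided whether (1.3) can fail in $L^p$ itself, whether it can fail in a Hilbert space for irregular parameters, or whether it always holds for weights of order $1/(n\log n)$.
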